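# Class-Aware Sample Weighting Is Universal: Recovering the Bayes Classifier from the Loss and the Label

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample re-weighting methods counter label noise and class imbalance by computing a weight for each sample from its loss. CMW-Net lets this weighting function vary across classes. We ask which biases such a function can remove. It sees one coordinate of the prediction, whereas the standard multiclass corrections use all of them. Nevertheless, we prove that one smooth, nonnegative function of the loss and the label recovers the clean Bayes classifier exactly, on every input distribution. This holds for every positive bias matrix satisfying a mild dominance condition. With one spare output class and an arbitrarily small amount of random relabeling, it holds for every invertible bias. We also identify the price. Two classes can share a weighting function only if they have the same size and receive the same noise. With five or more classes, generic noise forces a harmful stationary point, which rules out all convex schemes. Finally, we show that time-varying weights overcome this optimization obstacle. A schedule with polynomially many stages leads descent methods, from any initialization, to an arbitrarily accurate classifier.

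## 1 Introduction

Training data for deep networks are often biased. Some classes are under-sampled, and some labels are replaced by those of similar classes. A widely used remedy is to multiply the gradient of each sample by a weight computed from its current loss. Focal loss [4] emphasizes large losses, self-paced learning [3] suppresses them, and MW-Net [2] learns the weighting function from a small clean meta set.

Shu, Yuan, Meng and Xu [1] observed that a single function fails when the bias differs between classes. Their CMW-Net groups classes into families by size and learns one function per family. They report gains under asymmetric noise and successful transfer of the learned function to other datasets. They leave open a statistical explanation of this transfer and the relation to importance weighting. Behind both lies a more basic question:

*Can a weight that depends only on the loss and the label undo the bias?*

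### 1.1 Deficiencies of Existing Guarantees

The convergence theorems in [1], [2] concern stationarity of the training and meta objectives. They do not say whether any weighting function yields the right classifier.

For two classes, constant class weights suffice [5]. For more classes, constant weights realize only special decision rules [6]. Under asymmetric noise, the boundary between two classes must also move with the probabilities of the other classes that leak labels into them. Importance re-weighting [7], [8] and loss correction [9] achieve this by using the whole posterior or prediction vector. Guarantees for robust losses [11]–[14] cover noise under which the correct label remains the most frequent one, so that no boundary has to move.

### 1.2 The Locality Obstacle and the Budget Insight

Training with weights that depend on the loss and the label minimizes a *local* loss, that is, a function of the probability assigned to the observed label. Local losses are rigid. With three or more classes, the logarithmic score is essentially the only smooth local proper scoring rule [10]. A parameter count is also discouraging, since $C$ univariate functions would have to position $\binom C2$ boundaries in a $(C-1)$-dimensional simplex.

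The classes do share one thing: their predicted probabilities sum to one. If the losses are staircases, the classes compete for this budget, and the outcome of each competition is recorded in the budget left over. Every class can read that remainder through its own coordinate. Nesting such competitions at decreasing scales makes the risk minimizer execute a decision tree on the entire noisy posterior.

### 1.3 Universality and Our Contributions

Our contributions are the following.

1) We construct a fixed class-aware weighting that is exactly Bayes-consistent under combined multiclass noise and imbalance (Theorem 1). To our knowledge, this is the first such result for weights that see only the loss and the label.

2) We prove three limitations of fixed weightings (Theorem 2). In particular, a class-agnostic weighting is consistent only when unweighted training already is.

3) We show that a polynomial-length schedule of weightings corrects every invertible positive bias by descent alone, without global minimization (Theorem 3).

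4) We show that the weighting transfers between all tasks with the same bias, and that it can be selected with a meta set whose size does not depend on the input dimension.

Sec. 2 reviews related work. Sec. 3 states the main theorems, Sec. 4 treats transferability, and Sec. 5 gives further applications. All proofs are in the appendices.

## 2 Related Work

**Conventional Weighting and Robust Losses.** Natarajan et al. [5] correct binary noise with label-dependent costs. Zhou and Liu [6] show that class rescaling handles multiclass costs only under a consistency condition. Cortes et al. [15] analyze losses for class imbalance. Symmetric and asymmetric losses [11]–[13], and their recent unification [14], give noise tolerance when clean labels dominate. Theorem 1 allows the most frequent observed label to differ from the Bayes label.

**Corrections Using the Transition Matrix.** The closest consistency results are those of Liu and Tao [7], Xia et al. [8] and Patrini et al. [9]. When the transition matrix is known and the whole prediction vector may be used, their methods are much simpler than ours. Our subject is the power of the restricted interface used by [1]–[4].

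**Meta Learning for Sample Weighting.** Ren et al. [16] learn a free weight for each sample, and Zhang et al. [17] analyze this method in wide networks. Qu et al. [18] show that ideal bilevel weights recover the clean optimum in binary preference learning, with weights that are arbitrary functions of the input. MentorNet [19] takes the loss, the label and the training progress as inputs. Theorem 3 concerns exactly these three inputs.

**Techniques.** The identification of a weighting function with the derivative of a latent loss is standard; see [20]. Encoding several variables at nested scales of univariate functions goes back to Kolmogorov [21]. Our scheduled construction is in the spirit of computation with few registers [22] and of emulating algorithms by gradient descent [23]. In [23] the program is built into the network, while here it is carried by the sample weights.

## 3 The Power of Class-Aware Weighting

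### 3.1 Sample Re-weighting on Biased Data

Let $[C]=\{1,\dots,C\}$ with $C\ge2$, let $\Delta$ be the probability simplex, and let $\eta(x)\in\Delta$ be the clean class posterior. A sample of clean class $j$ is kept with probability $d_j\in(0,1]$ and then receives label $y$ with probability $T_{yj}$. The *bias matrix* is $A_{yj}=T_{yj}d_j$, and the posterior seen in training is

$$q=F(\eta)=A\eta/\|A\eta\|_1 .$$

A *weighting* is a tuple $V=(V_1,\dots,V_C)$ of continuous functions $V_y:[0,\infty)\to[0,1]$. MW-Net has all $V_y$ equal, and CMW-Net with $K$ families has at most $K$ distinct ones.

Let $p\in\Delta$ be the prediction on a sample with label $y$, and let $\ell=-\log p_y$. The classifier update in [1], [2] uses $V_y(\ell)\nabla\ell$, which is the gradient of $\Phi_y(\ell)=\int_0^\ell V_y$. The conditional training risk is therefore

$$L(q,p)=\sum_y q_y\,\Phi_y(-\log p_y).$$

The excess error of a prediction, with ties broken unfavorably, is

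$$\operatorname{exc}(\eta,p)=\max_y\eta_y-\min_{a\in\arg\max p}\eta_a .$$

We call $V$ *consistent* if, for every $\eta$, every minimizer of $L(F(\eta),\cdot)$ on $\Delta$ has zero excess error. This is the usual population notion for an unrestricted classifier [24].

### 3.2 Consistency of a Fixed Weighting

The row sum $n_y=\sum_jA_{yj}$ is proportional to the size of training class $y$ when the test classes are balanced. Put $P_{yj}=A_{yj}/n_y$. Then $P_{yy}$ is the fraction of the labels $y$ that are correct. We use the following dominance condition.

> **(D)** For every non-uniform $\eta\in\Delta$ and every $b\in\arg\max\eta$, we have $(P\eta)_b>\min_k(P\eta)_k$.

In words, after label frequencies are divided by class sizes, the best class must not come last. Two cases are easy to verify.

- *Labels are mostly correct:* $P_{bb}+P_{kk}>1$ for all $b\ne k$. If $b$ maximizes $\eta$ and $k$ minimizes it, then $(P\eta)_b-(P\eta)_k\ge(P_{bb}+P_{kk}-1)(\eta_b-\eta_k)>0$.
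- *Symmetric noise of any rate below $1-1/C$, with any imbalance.* Here $(P\eta)_y$ is a convex combination of $\eta_y$, with positive coefficient, and the mean $\sum_jd_j\eta_j/\sum_jd_j$.

**Theorem 1.**

*(a) Suppose that $A$ has positive entries and satisfies (D). Then there is a compactly supported $C^\infty$ weighting, depending only on $A$, such that for every $\eta\in\Delta$ and every minimizer $p$ of $L(F(\eta),\cdot)$,*

$$\arg\max p=\arg\max\eta .$$

*(b) Let $F:\Delta\to\Delta$ be any continuous injective map, for example the one given by an invertible bias matrix. Add a spare output class. Fix any $\gamma\in(0,1)$, and with probability $\gamma$ replace each training label by a uniform draw from the $C+1$ classes. Then the conclusion of (a) holds for a weighting depending only on $F$ and $\gamma$.*

Zero entries of $A$ can be removed by relabeling a small fraction of the samples uniformly among the $C$ classes. This preserves the strict inequalities $P_{bb}+P_{kk}>1$. The standard pair-flip noise on balanced CIFAR-10 is thus covered at every rate below $1/2$, without a spare class.

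The lower-level objective in [1] is written with $V_y(\ell)\,\ell$ in place of $\Phi_y(\ell)$. Consistency holds for that objective too: use the weighting $\Phi_y(\ell)/\ell\in[0,1]$.

### 3.3 Limitations of Fixed Weightings

Write $g_y(t)=V_y(-\log t)/t$. Call $V$ *regular* if each $g_y$ has a limit $g_y(0)\in[0,\infty]$ as $t\to0$. ReLU networks with sigmoid outputs are regular, as are all weightings with nonincreasing $g_y$, which are those with convex losses. A point $p$ is *stationary* for $q$ if it satisfies the first-order condition on the simplex:

$$p_y>0\ \Longrightarrow\ q_yg_y(p_y)=\max_i q_ig_i(p_i).$$

For distinct classes $j,k$, define

$$\sigma_{jk}=\min\Big\{\max_{y\notin\{j,k\}}|\alpha+\beta P_{yj}+\beta'P_{yk}|\ :\ \alpha\in\mathbb R,\ \max(|\beta|,|\beta'|)=1\Big\}.$$

This measures how differently $j$ and $k$ leak into the other classes. For $C\ge5$ it is positive for almost every $A$. For CIFAR-10 pair flips of rate $\rho$, the classes truck and bird give $\sigma_{jk}=\rho/(2+2\rho)$.

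**Theorem 2.** *Let $A$ be an invertible bias matrix.*

*(a) If a consistent weighting has $V_a=V_b$ for some $a\ne b$, then $n_a=n_b$ and $A_{aj}=A_{bj}$ for all $j\notin\{a,b\}$. If it has all $V_y$ equal, then unweighted cross-entropy is also consistent.*

*(b) If $A$ is proportional to $\mathbf 1\mathbf 1^\top-\alpha I$ with $0<\alpha\le1$, then no weighting is consistent.*

*(c) If $C\ge5$ and $\sigma_{jk}>0$, then for every regular weighting there are an $\eta$ with positive entries and a point $p$, stationary for $F(\eta)$, such that $\operatorname{exc}(\eta,p)\ge\sigma_{jk}/(8C)$.*

Part (a) supports the use of class size in [1], since only classes of equal size can share a function exactly. It also shows that a generic bias needs $K=C$ families. Part (b) shows that Theorem 1(a) needs some condition beyond invertibility.

For convex losses, stationary points are minimizers. Part (c) therefore excludes every class-wise tuning of cross-entropy, generalized cross-entropy [12] and mean absolute error. The nonconvexity in Theorem 1 is unavoidable.

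### 3.4 Enhancing Class-Aware Weighting with a Schedule

In practice the weighting changes during training. We show that this freedom makes global minimization unnecessary.

Consider a training distribution on finitely many inputs $x_i$, with masses $\pi_i\ge1/N$ and label distributions $q^i$ whose entries are at least $\kappa>0$. A *schedule* is a finite sequence of weightings. A *run* consists of one continuous path of predictions $(p^i)_i$ in the open simplex for each stage, subject to three requirements:

- Each stage starts where the previous one ended. The first starts anywhere.
- Within a stage, the total risk $\sum_i\pi_iL(q^i,p^i)$ never exceeds its starting value.
- At the end of a stage, each $p^i$ is stationary for $q^i$.

The predictions may be coupled through shared parameters in any way, and the risk of an individual input may increase.

**Theorem 3.** *Let $C\ge3$, let $B$ be a real $C\times C$ matrix with entries bounded by $\beta$ in absolute value, and let $\varepsilon,\omega\in(0,1)$. There is a schedule of positive weightings, depending only on $(B,\kappa,N,\varepsilon,\omega)$, with the following properties.*

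*(a) Each $V_y$ is piecewise quadratic in $e^{-\ell}$. The numbers of stages and of pieces are polynomial in $C,N,\beta,1/\kappa,1/\varepsilon$.*

*(b) For each training distribution as above, and all but finitely many $\omega$, every run ends with each $p^i$ having a unique top class $a$, and $(Bq^i)_a\ge\max_y(Bq^i)_y-\varepsilon$.*

*(c) For these $\omega$, gradient flow on a linear softmax model with linearly independent feature vectors converges in every stage and produces a run, from every initialization.*

The offset $\omega$ only avoids exact ties, so a random choice works with probability one. If $q^i=F(\eta(x_i))$, take $B=A^{-1}$. Since $\|A\eta\|_1\le1$, the excess error is then at most $\varepsilon$ at every input. Neither (D) nor a spare class is needed. In particular, schedules correct the biases of Theorem 2(b) with $\alpha<1$.

## 4 Transferability of the Weighting Function

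Let $R$ be the clean test error and $R^*$ the Bayes error. Let $J(f)=\mathbb E\,L(q(x),f(x))$ and $J^*=\mathbb E\min_pL(q(x),p)$, with expectations over the training inputs.

**Corollary 1.** *Fix $\varepsilon>0$ and a bias matrix covered by either part of Theorem 1. There are a constant $c$ and a weighting network, with one hidden ReLU layer and one sigmoid output per class, such that*

$$R(f)-R^*\le\varepsilon+c\,\big(J(f)-J^*\big)$$

*for every input space, every clean distribution and every measurable classifier $f$.*

Thus one finite CMW-Net serves every task with the given bias.

If the bias is unknown, a meta set can select the weighting. Suppose that $A$ is as in Theorem 1(a), and that the entries of $q(x)$ are at least a known $\kappa$. For every positive $A'$ satisfying (D), Appendix A.1 constructs a weighting on $\{q\in\Delta:q_y\ge\kappa\text{ for all }y\}$. Let $f_{A'}$ minimize the resulting population risk, with ties between classes broken by index.

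**Corollary 2.** *Choose $A'$ to minimize the error of $f_{A'}$ on $M\ge2$ independent clean samples. With probability at least $1-\delta$,*

$$R(f_{A'})-R^*=O\Big(\sqrt{(C^2\log M+\log(1/\delta))/M}\Big).$$

## 5 Extensional Applications

**Cost-Sensitive Learning.** The proof of Theorem 1(b) uses only that the target regions $\{\eta:a\in\arg\max\eta\}$ are closed and cover $\Delta$. It therefore applies to the optimal decisions under any cost matrix. With a spare class, loss-dependent weights remove the restriction on costs found in [6].

**Feature-Dependent Noise.** Theorem 1(b) does not require a linear bias. It covers flip rates that depend on $x$ through $\eta(x)$, such as noise that grows near the decision boundary, whenever the resulting map $F$ is continuous and injective.

## 6 Conclusion and Discussion

The loss and the label carry enough information to undo general multiclass bias. Class awareness is necessary for this. A fixed weighting pays with nonconvexity, while a schedule reaches the answer by descent.

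These are population results about what the weighting model can express. The constructed functions oscillate rapidly and yield nearly uniform predicted probabilities, so we do not propose them as practical losses. We have not shown that the one-step meta-gradient algorithm finds them, and we do not treat memorization of individual labels. It remains open whether the stationary point in Theorem 2(c) can always be taken to be a local minimum, and exactly which biases a fixed weighting can correct without a spare class.

## Appendix A: Technical Details in Section 3

Put $\psi_y(t)=-\Phi_y(-\log t)$, so that $\psi_y'=g_y\ge0$. Minimizing $L$ is the same as maximizing

$$U(q,p)=\sum_yq_y\psi_y(p_y).$$

Other notation is local to each subsection.

### A.1 Proof of Theorem 1

A *test against class $b$* is a linear form $\varphi(q)=\sum_{y\ne b}m_yq_y-m_bq_b$ with all $m_y>0$.

**Lemma 1.** *Let $Q\subset\Delta$ be compact, with $q_y\ge\kappa>0$ on $Q$. For $q\in Q$ let $\Gamma(q)\subset[C]$ be nonempty, and assume that each set $\{q:a\in\Gamma(q)\}$ is closed. Suppose that for each $b$ there is a test $\varphi_b$ against $b$ such that, on $Q$:*

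*(i) $b\in\Gamma(q)$ implies $\varphi_b(q)\le0$;*

*(ii) if $\varphi_b(q)\le0$ for all $b$, then $\Gamma(q)=[C]$.*

*Then there is a compactly supported $C^\infty$ weighting such that, for all $q\in Q$, every maximizer $p$ of $U(q,\cdot)$ has $\arg\max p=\Gamma(q)$.*

*Proof.* **Step 1: a tree of tests.** Nodes are finite binary strings $v$, and $n=|v|$ is the depth. Each node receives a class $b(v)$ and a test $\varphi_v$ against it, with coefficient vector $m^v$. Fix a sequence $(m^{(n)})_n$ in which every positive rational vector occurs infinitely often.

- If $v=0^n$, let $b=b(v)=1+(n\bmod C)$ and $\varphi_v(q)=\varphi_b(q)-q_b/(n+1)$.
- If $v$ begins with $0^j1$, let $b(v)=b(0^j)$ and $m^v=m^{(n)}$.

Put $e_n=\kappa/(2n+2)$ and $Q_\emptyset=Q$, and define

$$Q_{v0}=Q_v\cap\{\varphi_v\le e_n\},\qquad Q_{v1}=Q_v\cap\{\varphi_v\ge-e_n\},\qquad S_v=\bigcup_{q\in Q_v}\Gamma(q).$$

For $v=0^n$ we have $\varphi_{b(v)}\ge\kappa/(n+1)-e_n>0$ on $Q_{v1}$. By (i), $b(v)\notin S_{v1}$. Descendants of $v1$ keep the same class and have smaller sets. Hence

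$$b(v)\notin S_{v1}\quad\text{for every node }v. \tag{1}$$

**Step 2: nested cells of predictions.** Define the scales

$$s_n=\frac{(16C^2)^{-n}}{2C},\qquad \delta_n=\frac{s_n}{4C},\qquad w_n=\frac{\delta_n}{C}=4s_{n+1}.$$

Write $b=b(v)$, and let $\mathbf e_y$ be the standard basis vectors. Give each node a center by setting $z^\emptyset=\mathbf 1/C$ and

$$z^{v0}=z^v,\qquad z^{v1}=z^v+\delta_n\sum_{y\ne b}\big(1+\mathbb 1[y\in S_{v1}]\big)(\mathbf e_y-\mathbf e_b).$$

In passing to $v1$, each coordinate $y\neq b$ rises by $\delta_n$ or $2\delta_n$. Coordinate $b$ falls by an amount in $[\delta_n,s_n/2]$.

Define floors and cells by

$$\tau^v_y=z^v_y-w_n\ \ (y\ne b),\qquad \tau^v_b=z^v_b-s_n,\qquad D_v=\{p\in\Delta:p\ge\tau^v\}.$$

Let $I^v_y$ be the projection of $D_v$ on coordinate $y$. It starts at $\tau_y^v$ and has length $s_n+(C-1)w_n\le2s_n$. Thus it contains $z^v_y$ and lies in $[z^v_y-s_n,\,z^v_y+2s_n]$. We need three facts.

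*(F1) Both children $u$ of $v$ satisfy $\tau^u\ge\tau^v+(w_n/2)\mathbf 1$.* For $y\ne b$ we have $\tau_y^u\ge z^v_y-w_n/4$. For $b$ we have $\tau^u_b\ge z_b^v-s_n/2-w_n/4$. Both bounds imply the claim. In particular, all floors are positive and the cells are nested.

*(F2) For $y\ne b$, the interval $I_y^{v0}$ lies strictly below $I_y^{v1}$. For $y=b$ the order is reversed.* Indeed, the two centers differ in every coordinate by at least $\delta_n>3s_{n+1}$.

*(F3) If $p\in D_v$ and $p_b\ge\tau_b^{v0}$, then $p_y<\tau_y^{v1}$ for all $y\ne b$.* Since $p$ and $z^v$ both sum to one,

$$p_y\le z_y^v+s_{n+1}+(C-2)w_n<z^v_y+\delta_n-s_{n+1}\le\tau_y^{v1}.$$

**Step 3: the weighting.** Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Place one step just above each floor:

$$\psi_y(t)=\sum_v h_y^v\,\chi\Big(\frac{t-\tau_y^v}{w_{|v|}/2}\Big),\qquad h^\emptyset=H_0\mathbf 1,\qquad h^{v0}=h^{v1}=H_{|v|+1}\,m^v .$$

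Let $a_j=\sum_{|u|=j}\max_yh_y^u$ and $R_n=\sum_{j>n}a_j$. The nodes deeper than $n$ contribute between $0$ and $R_n$ to $U$. Choose $H_0,H_1,\dots>0$ successively, decreasing so fast that $a_j\le w_j^{\,j}$ and

$$R_0<\kappa H_0,\qquad R_{n+1}<H_{n+1}\min\Big\{e_n,\ \kappa\min_{|v|=n,\,y}m_y^v\Big\}. \tag{2}$$

For (2), it suffices to make $a_j$ smaller than $2^{-j}$ times each of the finitely many right-hand sides already determined.

The bound $a_j\le w_j^{\,j}$ makes the series and all its derivatives converge uniformly. So $\psi_y$ is smooth and nondecreasing, and $\psi_y'$ is supported in $I_y^\emptyset\subset(0,1)$. For small $c>0$, the functions

$$V_y(\ell)=c\,e^{-\ell}\psi_y'(e^{-\ell})$$

form a compactly supported smooth weighting with values in $[0,1/2]$. Its utility equals $\sum_yq_y\psi_y(p_y)$ up to the factor $c$ and a term independent of $p$.

**Step 4: every maximizer follows the tree.** Let $p$ maximize $U(q,\cdot)$. The point $z^\emptyset$ collects all root steps in full. A point outside $D_\emptyset$ misses one of them entirely, and so loses at least $\kappa H_0>R_0$. Hence $p\in D_\emptyset$.

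Suppose that $p\in D_v$ and $q\in Q_v$. We show that the same holds for a child of $v$. Compare $p$ with $z^{v0}$ and $z^{v1}$.

- By (F1), both centers collect the steps of $v$ and of its ancestors in full.
- By (F2), the steps of any node incomparable with $v$ are constant on $D_v$.
- Descendants of $v$ below its children contribute between $0$ and $R_{n+1}$.

Let $G$ denote the contribution of the two children of $v$, and write $H=H_{n+1}$ and $m=m^v$. Optimality of $p$ gives

$$G(p)\ge\max(G_0,G_1)-R_{n+1},\qquad G_\iota:=G(z^{v\iota}). \tag{3}$$

Each center collects its own steps in full. Fact (F2) determines which steps of its sibling it collects. Therefore

$$G_0=H\big(m^\top q+m_bq_b\big),\qquad G_1=H\Big(m^\top q+\sum_{y\ne b}m_yq_y\Big),\qquad G_1-G_0=H\varphi_v(q).$$

Let $\iota=1$ if $p_b<\tau_b^{v0}$, and $\iota=0$ otherwise. Then $p$ gets nothing from any child step that $z^{v\iota}$ misses. This is immediate for $\iota=1$, and it is (F3) for $\iota=0$. Thus $G(p)\le G_\iota$.

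If $p\notin D_{v\iota}$, then $p$ also misses a step of $v\iota$. This gives $G(p)\le G_\iota-H\kappa\min_ym_y$, contradicting (2) and (3). Hence $p\in D_{v\iota}$. Moreover, (2) and (3) give $G_\iota\ge G_{1-\iota}-He_n$, which says that $q\in Q_{v\iota}$.

By induction there is an infinite path along which $p\in D_v$ and $q\in Q_v$. The cells shrink to a point, so $p=\lim z^v$ along this path.

**Step 5: the predicted classes.** Suppose first that the path is $000\cdots$. Then $p$ is uniform. For each $b$, we have $\varphi_b(q)\le1/(n+1)+e_n$ for infinitely many $n$. So all $\varphi_b(q)\le0$, and (ii) gives $\Gamma(q)=[C]=\arg\max p$.

Otherwise the class $b=b(v)$ is eventually constant. Every rational test against $b$ then recurs along the path, with tolerance $e_n\to0$. Some such test is positive at $q$, so the path contains infinitely many ones.

If $q'\in Q$ differs from $q$, the vectors $(q_y/q_b)_{y\ne b}$ and $(q'_y/q'_b)_{y\ne b}$ differ. Some rational test then has strictly opposite signs at $q$ and $q'$, so $q'$ is eventually excluded. Thus $\bigcap Q_v=\{q\}$ along the path. For $a\notin\Gamma(q)$, the closed set $\{q':a\in\Gamma(q')\}$ misses this intersection, and by compactness it misses some $Q_v$. Hence $S_v=\Gamma(q)$ for all sufficiently deep nodes on the path.

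All coordinates of the center start equal, and they change only at the ones of the path. At each such step, every class in $\Gamma(q)$ gains exactly $2\delta_n$ by (1), and no class gains more. At all sufficiently deep such steps, every other class gains at most $\delta_n$. Therefore $\arg\max p=\Gamma(q)$. ∎

*Proof of Theorem 1(a).* Since $P\mathbf 1=\mathbf 1$, condition (D) is invariant under positive scaling of $\eta$ and under adding constants. It therefore holds for all non-constant $\eta\in\mathbb R^C$. In particular, $P\eta$ is constant only if $\eta$ is, so $A$ is invertible.

Take $Q=\{q\in\Delta:q_y\ge\kappa\text{ for all }y\}$ and $\Gamma(q)=\arg\max A^{-1}q$. The argument below works for any $\kappa>0$, and $Q\supset F(\Delta)$ when $\kappa$ is small.

Fix $b$ and let $X_b=\{\eta\le0:\eta_b=0,\ \sum_y\eta_y=-1\}$. On this compact convex set, (D) gives $\max_{k\ne b}[(P\eta)_b-(P\eta)_k]>0$. By the minimax theorem, there is a probability vector $(\lambda_k)_{k\ne b}$ such that

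$$(P\eta)_b>\sum_{k\ne b}\lambda_k(P\eta)_k\qquad\text{on }X_b .$$

By compactness we may perturb $\lambda$ to have positive entries. Set

$$\varphi_b(q)=\sum_{k\ne b}\lambda_kq_k/n_k-q_b/n_b .$$

For $\eta=A^{-1}q$ we have $q_y/n_y=(P\eta)_y$. Any $\eta$ maximized at $b$ is a constant plus a nonnegative multiple of a point of $X_b$. This proves (i).

For (ii), apply $\varphi_b(q)\le0$ to a class $b$ minimizing $(P\eta)_b$. Since all $\lambda_k>0$, the vector $P\eta$ is constant, and hence so is $\eta$. Lemma 1 now applies. ∎

*Proof of Theorem 1(b).* Call the spare class $0$. After relabeling, the training posterior is

$$q=(1-\gamma)\,(0,F(\eta))+\tfrac{\gamma}{C+1}\mathbf 1 .$$

This is a continuous injective function of $\eta$. Let $Q$ be its image and put $\Gamma(q)=\arg\max\eta$. Each set $\{q:a\in\Gamma(q)\}$ is the image of a compact set, so it is closed.

All entries of $q$ are at least $\gamma/(C+1)$. Hence a test $\varphi_0$ with small $m_0$ is positive on all of $Q$. For $b\ne0$, a test $\varphi_b$ with large $m_b$ is negative on all of $Q$. Condition (i) holds because $0\notin\Gamma(q)$, and (ii) holds vacuously. Apply Lemma 1 with $C+1$ classes. ∎

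### A.2 Proof of Theorem 2

Since $A$ is nonnegative and invertible, $\eta>0$ implies $F(\eta)>0$. For such $\eta$, maximizers of $U$ exist and have finite utility.

*Part (a).* Let $\eta>0$ have the unique top class $a$, and let $p$ be a maximizer. By consistency, $p_a>p_b$. Swapping these two coordinates changes $U$ by

$$(q_b-q_a)\big(\psi_a(p_a)-\psi_a(p_b)\big).$$

If $q_b\ge q_a$, the swapped point is a maximizer that predicts $b$, which is impossible. Hence $(A\eta)_a>(A\eta)_b$. The reverse inequality holds when $b$ is the unique top class.

By continuity, the linear form $(A\eta)_a-(A\eta)_b$ vanishes at all positive $\eta$ whose top classes are exactly $a$ and $b$. These points span the hyperplane $\eta_a=\eta_b$. So the form equals $c(\eta_a-\eta_b)$ with $c>0$, which gives the first claim.

If this holds for all pairs, then $\arg\max q=\arg\max\eta$. Unweighted cross-entropy is minimized at $p=q$, so it is consistent.

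*Part (b).* Here $\arg\max\eta=\arg\min q$, and $F(\Delta)$ contains a neighborhood of the uniform vector in $\Delta$. Take $t>1$ close to $1$. For $j=1,\dots,C+1$, define unnormalized posteriors by

$$q^j_y=t^{y+C}\ \ (y<j),\qquad q^j_y=t^y\ \ (y\ge j).$$

For $j\le C$ the unique Bayes class of $q^j$ is $j$. Also $q^{j+1}=q^j+c_j\mathbf e_j$ with $c_j>0$, and $q^{C+1}$ is proportional to $q^1$.

Suppose that $V$ is consistent, and choose maximizers $p^j$ for $q^j$ with $p^{C+1}=p^1$. If $p_j^{j+1}\le p^j_j$, then

$$U(q^{j+1},p^j)-U(q^{j+1},p^{j+1})=\big[U(q^j,p^j)-U(q^j,p^{j+1})\big]+c_j\big[\psi_j(p_j^j)-\psi_j(p_j^{j+1})\big]\ge0 .$$

So $p^j$ would be a maximizer for $q^{j+1}$ with the wrong top class. Therefore $\max p^{j+1}\ge p_j^{j+1}>p_j^j=\max p^j$ for every $j\le C$. This contradicts $p^{C+1}=p^1$.

*Part (c).* Let $\varepsilon=\sigma_{jk}/(8C)$. Since $\sigma_{jk}\le1$, we have $\varepsilon\le1/(8C)$. Let $E=\{\eta\in\Delta:\eta_y\ge1/(2C)\text{ for all }y\}$. Suppose that, for every $\eta\in E$, every stationary point has excess error below $\varepsilon$.

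First, there is no $p$ at which all $g_y(p_y)$ vanish. Such a point would be stationary for every $\eta\in E$, including one that gives its top class probability $1/(2C)$.

**Step 1: the uniform prediction is stationary.** By regularity, $G_y(p,\eta)=\arctan(F(\eta)_y\,g_y(p_y))$ is continuous on $\Delta\times E$. Kakutani's fixed point theorem gives a pair with

$$p\in\arg\max_{p'\in\Delta}\langle p',G(p,\eta)\rangle,\qquad \eta\in\arg\min_{\eta'\in E}\langle\eta',p\rangle .$$

The first relation says that $p$ is stationary. If $p$ were not uniform, the second would give its top classes probability $1/(2C)$, and the excess error would be at least $1/(2C)$. So $p$ is uniform and $\max\eta-\min\eta<\varepsilon$. Hence $\eta$ lies in the relative interior of $E$. The products $q_yg_y(1/C)$ are all equal, and they are positive by the preceding observation.

**Step 2: two paths of stationary points.** For $i\in\{j,k\}$ and $t\in[0,1]$, let $p^i(t)$ have coordinate $i$ equal to $(1-t)/C$ and all other coordinates equal to each other. Put $r^i_y(t)=1/g_y(p^i_y(t))$. The vectors $r^j(t)$ and $r^k(t)$ agree outside $\{j,k\}$.

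If $r^i(t)$ is a positive multiple of $A\eta^i(t)$ for some $\eta^i(t)\in E$, then $p^i(t)$ is stationary for $F(\eta^i(t))$. For small $t$ this holds for both $i$, with $\eta^i(t)$ in the relative interior of $E$. Let $[0,t^*)$ be the maximal such subinterval of $[0,1)$.

Pass to a subsequential limit as $t\uparrow t^*$. For each $i$, the products $q_yg_y(p_y)$ remain equal over $y$. They are finite because some coordinate of $p$ is positive, and they are nonzero by the observation above. So both $\eta^i(t^*)\in E$ are defined.

If $t^*<1$, maximality puts one of them on the boundary of $E$. If $t^*=1$, then $p^j_j=0$, and decreasing $r^j_j$ preserves stationarity. Decrease it until the corresponding $\eta$ reaches the boundary of $E$. This happens before $r_j^j=0$, because $A\eta>0$ on $E$.

After possibly exchanging $j$ and $k$, we obtain $\eta,\eta'\in E$ and $\lambda>0$ such that

$$\min\eta=\frac1{2C},\qquad (P\eta)_y=\lambda(P\eta')_y\quad\text{for }y\notin\{j,k\}. \tag{4}$$

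Moreover, $\eta$ has a stationary point at which all $y\ne j$ are top classes, and $\eta'$ has one at which all $y\ne k$ are top classes.

**Step 3: the contradiction.** Let $\mu=\max\eta$ and $\mu'=\max\eta'$. The bound on the excess error gives

$$\eta=\mu\mathbf 1-(\mu-\eta_j)\mathbf e_j-u,\qquad \eta'=\mu'\mathbf 1-(\mu'-\eta'_k)\mathbf e_k-u',\qquad u,u'\in[0,\varepsilon)^C .$$

Since $\mu-\varepsilon>1/(2C)$, the minimum of $\eta$ is at $j$, and so $\mu-\eta_j\ge1/(2C)$. Also $\mu\le1/(C-1)+\varepsilon\le2/C$. The rows of $P$ are probability vectors and $\eta'\in E$, so (4) gives $\lambda\le4$. For $y\notin\{j,k\}$, equation (4) becomes

$$(\mu-\lambda\mu')-(\mu-\eta_j)P_{yj}+\lambda(\mu'-\eta_k')P_{yk}=(Pu)_y-\lambda(Pu')_y .$$

The right side has absolute value less than $4\varepsilon$. By the definition of $\sigma_{jk}$, the left side has absolute value at least $\sigma_{jk}/(2C)=4\varepsilon$ for some $y$. This is a contradiction. ∎

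### A.3 Proof of Theorem 3

We use the predicted probabilities at each input as memory registers. Put $\Lambda=25CN/\kappa^2$.

**Lemma 2.** *Fix a class $l$, a radius $r>0$ and $0<\xi\le r/\Lambda$. For each $y\ne l$, fix finitely many intervals $[u,u']$, called sites, of length at most $r/\Lambda$. Assume that for each $y$ the windows $[u-r,u'+r]$ are disjoint subsets of $(0,1)$. Give each site with $u<u'$ a threshold $\theta\in[\kappa,1/\kappa]$.*

*There is a positive weighting with the following property. If every $p^i_y$ with $y\ne l$ starts a stage within $r/\Lambda$ of a site, then it stays in the window of that site and ends within $\xi$ of the site. If $u<u'$, it ends within $\xi$ of $u'$ when $q^i_y/q^i_l>\theta$, and within $\xi$ of $u$ when $q^i_y/q^i_l<\theta$.*

*Proof.* Let $g_l\equiv1$. For $y\ne l$ and each site, set

$$g_y=2/\kappa\ \text{ on }[u-r,u-\xi],\qquad g_y=\kappa/2\ \text{ on }[u'+\xi,u'+r].$$

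If $u<u'$, also set $g_y=1/\theta$ on $[u,u']$. Interpolate linearly in the gaps and extend constantly at the two ends. Use $V_y(\ell)=(\kappa/2)e^{-\ell}g_y(e^{-\ell})\in(0,1]$. The common factor $\kappa/2$ plays no role and is dropped below.

Eliminating $p_l$ gives

$$U(q^i,p)=\text{const}+\sum_{y\ne l}f_{iy}(p_y),\qquad f'_{iy}=q_y^ig_y-q_l^i .$$

We have $|f'_{iy}|\le2/\kappa$ everywhere. In a window, $f_{iy}'\ge\kappa/2$ to the left of $u-\xi$, and $f'_{iy}\le-\kappa/2$ to the right of $u'+\xi$.

Let $f^*_{iy}$ be the maximum of $f_{iy}$ on the window in which $p_y^i$ starts. Define

$$\mathcal D=\sum_i\pi_i\sum_{y\ne l}\big(f_{iy}^*-f_{iy}(p_y^i)\big).$$

This is the total risk up to an additive constant, so it never exceeds its starting value. Initially each coordinate is within $3r/\Lambda$ of a maximizer in its window. Hence

$$\mathcal D\le\frac{6Cr}{\kappa\Lambda}<\frac{\kappa r}{4N}.$$

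Suppose that some coordinate reaches an end of its window, and consider the first time this happens. All terms of $\mathcal D$ are then nonnegative, and one of them is at least $\frac1N\cdot\frac\kappa2(r-\xi)\ge\kappa r/(4N)$. This is impossible, so all coordinates stay in their windows.

At the end of the stage, stationarity gives $f'_{iy}(p^i_y)=0$. This places $p_y^i$ within $\xi$ of its site. If $u<u'$ and $q^i_y/q^i_l>\theta$, then $f'_{iy}>0$ on $[u-r,u']$. If the ratio is below $\theta$, then $f'_{iy}<0$ on $[u,u'+r]$. This proves the last claim. ∎

*Proof of Theorem 3.* Let $W\ge1$ bound the absolute values of all integers used by the register program in Steps 2 and 3. That program does not depend on the following scales:

$$h=\frac1{4C(W+C)},\qquad \nu=\frac h{8\Lambda W},\qquad \xi=\frac\nu{8\Lambda C}.$$

For $z\in\mathbb Z^C$ with $\sum_yz_y=0$, say that $p$ *holds* $z$ if $|p_y-1/C-hz_y|\le C\xi$ for all $y$. Positions below are measured relative to $1/C$. Unless stated otherwise, coordinate $y\ne l$ has a point site at each $hz$ with $z\in\mathbb Z$ and $|z|\le W$.

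**Step 1: reset.** In the first stage, all classes use weight $1$ for $p_y\le1/C-\xi$ and weight $\kappa/2$ for $p_y\ge1/C$, interpolated linearly in $p_y$. If some $p_y\le1/C-\xi$, then some $p_k>1/C$, and

$$q_yg_y(p_y)>\kappa C>q_kg_k(p_k).$$

Such a point is not stationary. So after this stage every input holds $z=0$.

**Step 2: register operations.** Suppose that the point sites of a coordinate $k$ move linearly and stay at least $\nu$ apart. Divide their motion into at most $\lceil8\Lambda/\nu\rceil$ increments of length at most $\nu/(8\Lambda)$. Apply Lemma 2 after each increment, with $r=\nu/4$. Its hypothesis holds because $\nu/(8\Lambda)+C\xi=r/\Lambda$. Thus every $p_k^i$ follows its site, the other coordinates $y\ne l$ stay at theirs, and $l$ absorbs the change. We call this a *slide*.

Slides give three operations, each acting on all inputs at once.

*(M) Monotone map: $z_k\leftarrow f(z_k)$, with $l$ absorbing the change.* Here $f$ is any nondecreasing integer function on the possible values of $z_k$. Slide each site $hz$ to $hf(z)+\nu z$. Distinct sites stay at least $\nu$ apart. Then apply Lemma 2 with the default sites and $r=h/4$. This is allowed because $\nu W+C\xi\le h/(4\Lambda)$.

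*(Q) Query: if $z_k=0$, set $z_k\leftarrow\mathbb 1[q_k/q_l>\theta]$, with $l$ absorbing the change.* Apply Lemma 2 with $r=h/4$, giving coordinate $k$ the single site $[0,\nu]$ with threshold $\theta$. Then slide the sites $0,\nu$ to $0,h$. This works whenever $q^i_k/q^i_l\ne\theta$ for all $i$.

*(S) Shear: add $G(z_j)$ to $z_k$ and subtract it from $z_l$.* Here $j,k,l$ are distinct and $G$ is any integer function. Put $D=2\max|G|+1$, so that $f(z)=Dz-G(z)$ is strictly increasing. Apply (M) to register $j$ four times:

1. apply $f$, with $k$ absorbing;
2. apply $f^{-1}$, with $l$ absorbing;
3. multiply by $D$, with $l$ absorbing;
4. divide by $D$, with $k$ absorbing.

Register $j$ returns to its value $z$. Register $k$ gains $(z-f(z))+(Dz-z)=G(z)$, and register $l$ loses the same amount.

**Step 3: the program.** Say that an integer $s$ is *stored in $(j,l)$* if $z_j=s$, $z_l=-s$ and all other registers vanish. One shear moves either entry to a third register. Since $C\ge3$, at most three shears move $s$ to any ordered pair.

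Let $k<C$. We can perform any update $s\leftarrow\operatorname{next}(s,\iota)$, where $\iota=\mathbb 1[q_k/q_C>\theta]$, as follows. Store $s$ in $(j,C)$ for some $j\notin\{k,C\}$, and let $C$ absorb all changes.

1. Set $z_k=\iota$ by (Q).
2. Double $z_j$ by (M), and add $z_k$ to it by (S). Now $z_j=2s+\iota$.
3. Set $z_k=0$ by (M).
4. Add $\operatorname{next}(s,\iota)$, which is a function of $z_j$, to $z_k$ by (S).
5. Set $z_j=0$ by (M).

The new state is stored in $(k,C)$. We can therefore run any finite-state program that asks a fixed sequence of threshold queries.

Let $e=\varepsilon/(2C(\beta+1))$. Use all thresholds $\kappa+(m+\omega)e\le1/\kappa$ with $m=0,1,\dots$. For a given training distribution, only finitely many $\omega$ make a threshold equal to some $q_k^i/q_C^i$. We exclude these values.

Counting the thresholds below $q_k/q_C$ gives an estimate $t_k$ of this ratio with error at most $e$. Put $t_C=1$. For each class $a$ in turn, the program recomputes the $t_k$ one at a time and accumulates the integer score $\sum_k\operatorname{round}(B_{ak}t_k/e)$. After multiplication by $e$, this score is within $C(\beta+1)e=\varepsilon/2$ of $(Bq)_a/q_C$. Since $q_C\le1$, a class with the highest score satisfies the inequality in (b).

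The state consists of a counter, the current sum, the best score so far and the best class so far. Hence the numbers of states and of queries are polynomial. So are $W$, the number of sites and the number of stages. This proves (a).

Encode the answer $a$ as $s=1$ if $a=1$, as $s=-1$ if $a=2$, and as $s=a$ otherwise. Store it in $(1,2)$. For each $y\ge3$, use a shear to add $(C+1)\mathbb 1[z_1=y]$ to $z_y$ and subtract it from $z_2$. Register $a$ is now the unique largest one. Since $h>2C\xi$, class $a$ is the unique top class. This proves (b).

**Step 4: gradient flow.** For a linear softmax model, the logits follow the negative gradient of the total risk, multiplied by the Gram matrix of the features. This matrix is positive definite. Hence the risk strictly decreases unless every $p^i$ is stationary.

In each stage the predictions stay in a compact subset of the open simplex. In the first stage this follows from $\Phi_y(\ell)\ge\kappa\ell/2$. In later stages the coordinates $y\ne l$ stay in their windows, by the energy argument of Lemma 2, and $p_l\ge1/C-h(W+C)>0$.

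By LaSalle's invariance principle, all limit points are stationary. There is only one possible limit point. In the first stage the risk is strictly convex in $p$, and in later stages each $f'_{iy}$ has exactly one zero in its window. So the predictions converge.

The sum of the logits at each input is conserved, and the parameters move within the span of the features. Hence the parameters converge as well. Appending the limit to the trajectory gives a stage of a run, which proves (c). ∎

## Appendix B: Technical Details in Section 4

*Proof of Corollary 1.* Take $V$ from Theorem 1, and let $q(\eta)$ be the training posterior. If there is a spare class, give it clean probability zero. Define

$$\operatorname{gap}(\eta,p)=L(q(\eta),p)-\min_{p'}L(q(\eta),p').$$

This function is continuous. The set $\{(\eta,p):\operatorname{exc}(\eta,p)\ge\varepsilon\}$ is compact, because $\operatorname{exc}$ is upper semicontinuous. By Theorem 1, the gap is at least some $4\delta>0$ on this set.

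Each $V_y$ is compactly supported with values in $[0,1/2]$. It can therefore be approximated within $\delta$ in $L^1[0,\infty)$ by the sigmoid of a continuous piecewise linear function that eventually decreases. A network with one hidden ReLU layer represents these $C$ or $C+1$ functions together.

This replacement changes each $\Phi_y$ by at most $\delta$ uniformly, so the new gap is at least $2\delta$ on the set above. For the network we thus have $\operatorname{exc}\le\varepsilon+\operatorname{gap}/(2\delta)$ everywhere. The training input distribution has density at least $\min_jd_j$ with respect to the test input distribution. Integrating gives the claim with $c=1/(2\delta\min_jd_j)$. ∎

*Proof of Corollary 2.* By Appendix A.1, $f_{A'}$ predicts $\arg\max A'^{-1}q(x)$. For $A'=A$ this is a Bayes classifier.

The predictions on $M$ inputs are determined by the signs of at most $M\binom C2$ linear forms in the $C^2$ entries of $A'^{-1}$. Counting the faces of this hyperplane arrangement gives at most $(c_0M)^{C^2}$ patterns, for an absolute constant $c_0$. The Vapnik–Chervonenkis inequality then bounds the difference between meta error and test error, uniformly over $A'$, by a quantity of the stated order. The excess error of the empirical minimizer is at most twice this bound. ∎
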